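# The Exact Price of Correlation in Feature Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are dependent, a decomposition of explained variance passes some credit to features that the regression function does not use. We determine exactly how much of this correlation distortion is unavoidable. Over covariate laws with condition number at most $\kappa$, the largest share that a nonnegative additive decomposition can guarantee to the features in use is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. We construct decompositions that meet this guarantee in every dimension, for all feature subsets and all square-integrable regression functions. The result holds for strongly log-concave laws, with the Hessian condition number. It also holds for arbitrary discrete, continuous or mixed laws, with a condition number built from partial correlations and the spectral gap of the Gibbs sampler. Existing methods fall short. For a single linear feature, the worst-case share is asymptotically $(\log\kappa)/\kappa$ for the Shapley value and $16/\kappa$ for Genizi's decomposition. The latent scores of disentangled feature importance are optimal for Gaussian linear models, but guarantee no positive share for nonlinear signals, however weak the correlation.

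## 1 Introduction

A feature importance measure should give substantial credit to the features on which the regression function depends. Dependence among the covariates interferes with this, an effect that Verdinelli and Wasserman (2024) call *correlation distortion*. To address it, Du, Roeder and Wasserman (2025) introduced disentangled feature importance (DFI). It transports the covariates to independent coordinates, scores those coordinates, and maps the scores back. In Gaussian linear models it recovers the $R^2$ decomposition of Genizi (1993).

Let $f(X)=\mathbb E[Y\mid X]-\mathbb EY$, and suppose that $f$ depends only on the features in a set $A$. Correlated features outside $A$ may reasonably receive some credit, as DFI intends. But the total is fixed, so their credit is taken from $A$. We ask how large a share can be guaranteed to $A$, and which method guarantees it.

**Example 1 (One active feature).** Let $Y=X_1+\epsilon$, where $X$ is Gaussian of any dimension and its covariance has condition number at most 100. The worst-case share of $X_1$ is about 4% for sequential sums of squares, 9% for the Shapley value, 11% for attributed DFI, and 33% for latent DFI. No variance decomposition improves on the last figure. If $X_1$ is replaced by $\sin(\omega X_1)$, the guarantee for both DFI scores falls to zero. The decomposition constructed here guarantees 33% for every function of every subset of the features.

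### 1.1 Contributions

Throughout,
$$
q_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s_\kappa=1-q_\kappa^2=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.
$$

- **A nonparametric decomposition with a dimension-free guarantee.** Section 3 constructs nonnegative scores that sum exactly to the explained variance and give the active features a share of at least $s_\kappa$ (Theorems 3 and 4). For a graphical model with degree $\Delta$ and spectral gap $\gamma$, the share is at least $(1+2\Delta/\gamma)^{-1/2}$.
- **The exact minimax distortion.** Section 4.1 shows that $s_\kappa$ cannot be improved, even by a method tailored to the covariate law (Theorem 8).
- **Sharp comparison of existing methods.** Section 4.2 finds the exact worst cases of four standard methods for a single linear feature (Theorem 10). Three of them guarantee nothing for general signals (Theorem 11).

### 1.2 Notation

The covariate $X=(X_1,\dots,X_d)$ has law $P$, which is not a point mass. Let $\mathcal H$ be the space of mean-zero functions in $L_2(P)$, so that $\|f\|^2=\mathbb V(f)$. Let $\mathcal H_A\subseteq\mathcal H$ consist of the functions of $X_A$.

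Conditional expectations given $X_{-l}$ and $X_{-\{k,l\}}$ are written $E_l$ and $E_{kl}$, and $D_l=I-E_l$. We put $v_f(A)=\|\mathbb E[f\mid X_A]\|^2$ and $\phi_A=\sum_{l\in A}\phi_l$. Operators carry the operator norm and the Löwner order $\preceq$.

## 2 Feature importance and correlation distortion

### 2.1 Variance decompositions

A *variance decomposition* under $P$ is a map $\phi:\mathcal H\to\mathbb R^d$ with three properties.

1. Nonnegativity: $\phi_l(f)\ge0$.
2. Efficiency: $\sum_l\phi_l(f)=\|f\|^2$.
3. Additivity: $\phi(f+g)+\phi(f-g)=2\phi(f)+2\phi(g)$.

The map may depend on $P$ in any way. Since $v_{f+g}+v_{f-g}=2v_f+2v_g$, the third property follows from Shapley's additivity axiom for any score computed from $v_f$.

By the argument of Jordan and von Neumann (1935), the polarization of $\phi_l$ is biadditive. It is bounded on bounded sets, hence bilinear. Thus variance decompositions are exactly the maps
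$$
\phi_l(f)=\langle f,M_lf\rangle,\qquad M_l\succeq0,\qquad \sum_lM_l=I. \tag{1}
$$

For any nonnegative scores, define the *fidelity*
$$
\operatorname{fid}(\phi)=\inf\left\{\frac{\phi_A(f)}{\phi_{[d]}(f)}:\ A\subseteq[d],\ f\in\mathcal H_A,\ \phi_{[d]}(f)>0\right\}.
$$
The *distortion* is $1-\operatorname{fid}(\phi)$.

### 2.2 Existing measures

The leave-one-covariate-out (LOCO) score is $\|D_lf\|^2$. Sequential sums of squares are $v_f([l])-v_f([l-1])$, and the Shapley value averages them over all orderings (Owen, 2014; Owen and Prieur, 2017).

For $X\sim\mathcal N(0,\Sigma)$, unregularized DFI sets $Z=\Sigma^{-1/2}X$ and $\eta(Z)=\mathbb E[f\mid Z]$. Its latent and attributed scores are
$$
\phi^Z_j=\mathbb E\,\mathbb V(\eta(Z)\mid Z_{-j}),\qquad 
\phi^X_l=\sum_j\frac{(\Sigma^{1/2})_{jl}^2}{\Sigma_{jj}}\,\phi_j^Z .
$$
For standardized features this is the formula of Du et al. (2025). The factor $1/\Sigma_{jj}$ preserves the total otherwise. For $f=b^\top X$, the latent scores $(\Sigma^{1/2}b)_j^2$ are the squared CAR scores of Zuber and Strimmer (2011), up to standardization. The attributed scores are the relative weights of Genizi (1993) and Johnson (2000).

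The requirement that inactive features receive nothing is called *exclusion* (Grömping, 2007). It can be met by giving up one of our three properties. LOCO gives up efficiency, the linear measure of Pratt (1987) gives up nonnegativity, and proportional values give up additivity (Feldman, 2005; Herin et al., 2024). It is well known that the Shapley value violates exclusion. Its closeness to relative weights is studied by Johnson (2000) and Chang and Chen (2025). We know of no earlier determination of the smallest possible violation. Table 1 summarizes the results.

| Method | Worst share of $X_l$ when $f=X_l$ | As $\kappa\to\infty$ | Worst fidelity |
|---|---|---|---|
| Sequential | $4\kappa/(1+\kappa)^2$ | $4/\kappa$ | $0$ |
| Attributed DFI | $s_\kappa^2$ | $16/\kappa$ | $0$ |
| Shapley | $h_\kappa$, see (3) | $(\log\kappa)/\kappa$ | at most $h_\kappa$ |
| Latent DFI | $s_\kappa$ | $4/\sqrt\kappa$ | $0$ |
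| This paper | $s_\kappa$ | $4/\sqrt\kappa$ | $s_\kappa$ (optimal) |

**Table 1.** Worst cases over Gaussian laws of all dimensions whose covariance has condition number at most $\kappa>1$.

## 3 Whitened feature importance

### 3.1 From exclusion to efficiency

We start from scores that satisfy exclusion exactly and efficiency approximately. Whitening the signal then restores efficiency.

**Lemma 1 (Whitening).** *Let $B_1,\dots,B_d\succeq0$ be operators on $\mathcal H$ such that $B_l$ vanishes on $\mathcal H_{[d]\setminus l}$. Suppose that $B=\sum_lB_l$ satisfies $\kappa^{-1}I\preceq B\preceq I$. Then*
$$
\phi_l(f)=\|B_l^{1/2}B^{-1/2}f\|^2 \tag{2}
$$
*is a variance decomposition with fidelity at least $s_\kappa$.*

The normalization in (2) is the square-root measurement of quantum detection theory (Belavkin, 1975; Eldar and Forney, 2001), and the bound is a form of Kantorovich's inequality.

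The main task is to find $B_l$ for which $\kappa$ does not grow with $d$. LOCO does not work. It counts an interaction once for each participating feature, so $\sum_lD_l$ has condition number $d$ even for independent nondegenerate features. We therefore discount interactions, in a way that remains meaningful under dependence.

### 3.2 Arbitrary covariate laws

Let $\mathcal K_l$ be the range of $D_l$. For $k\ne l$, let $D_{kl}$ be the orthogonal projection onto $\mathcal K_k\cap\mathcal K_l$, the space of interactions involving both features. Define the *partial correlation operator* $\Theta$ as the self-adjoint operator on $\mathcal K=\bigoplus_l\mathcal K_l$ with
$$
\langle U,\Theta U\rangle=\sum_l\|U_l\|^2+\sum_{k\ne l}\langle U_k,(I-D_{kl})U_l\rangle .
$$
On the linear residuals of a Gaussian vector, $\Theta$ is the precision matrix rescaled to unit diagonal.

Let $\lambda_-\le1\le\lambda_+$ be the endpoints of the spectrum of $\Theta$. We allow $\lambda_-$ to be negative. Put
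$$
\gamma=\inf_{f\ne0}\frac{\sum_l\|D_lf\|^2}{\|f\|^2},\qquad 
\kappa(P)=1+\frac{\lambda_+-\lambda_-}{\gamma},
$$
with $\kappa(P)=\infty$ if $\gamma=0$. Here $\gamma$ is the spectral gap of the Gibbs sampler that updates each coordinate at rate one. The number $\kappa(P)$ is finite whenever $\gamma>0$, and is unchanged by bijective recoding of individual features.

It can be bounded by familiar quantities. Let $\rho_{kl}=\|E_kE_l-E_{kl}\|$ be the maximal partial correlation of $X_k$ and $X_l$ given the rest. Set $\rho_{ll}=0$, and let $\rho$ be the norm of the matrix $(\rho_{kl})$.

**Proposition 2 (Bounds on the condition number).**

(i) *If $\gamma>0$, then $\kappa(P)\le1+2\rho/\gamma$. If $P$ is Markov with respect to a graph of maximum degree $\Delta$, then $\rho\le\Delta$.*

(ii) *Suppose that $P$ is equivalent to a product measure. If $\lambda_->0$, then $\gamma\ge\lambda_-$ and $\kappa(P)\le\lambda_+/\lambda_-$. In particular, $\kappa(P)\le(1+\rho)/(1-\rho)$ when $\rho<1$.*

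**Theorem 3 (Arbitrary laws).** *Suppose that $\gamma>0$, and define*
$$
N_l=\sum_{k\ne l}D_{kl},\qquad B_l=D_l(N_l+\lambda_+I)^{-1}D_l .
$$
*Then $\kappa(P)^{-1}I\preceq\sum_lB_l\preceq I$. Hence (2) is a variance decomposition with fidelity at least $s_{\kappa(P)}\ge\kappa(P)^{-1/2}$.*

### 3.3 Log-concave covariate laws

For smooth densities, derivatives can take the place of the residuals $D_lf$.

**Theorem 4 (Log-concave laws).** *Let $P$ have density $e^{-V}$ on $\mathbb R^d$,where $V$ is smooth and $0\prec\alpha I\preceq\nabla^2V\preceq\beta I$. Let $\mathcal L=\nabla^*\nabla$ be the Langevin operator on $L_2(P)$, and define*
$$
\langle f,B_lf\rangle=\langle\partial_lf,(\mathcal L+\beta I)^{-1}\partial_lf\rangle .
$$
*These forms extend continuously to $\mathcal H$, and (2) is a variance decomposition with fidelity at least $s_{\beta/\alpha}$.*

### 3.4 Properties

The guarantee also constrains signals that use every feature, and the construction recovers the classical decompositions.

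**Proposition 5.**

(i) *If a variance decomposition has fidelity at least $s_\kappa$, then for every $A$ and every $f$ with $\|f\|=1$,*
$$
v_f(A)-q_\kappa\le\phi_A(f)\le1-v_f(A^c)+q_\kappa .
$$

(ii) *For independent features, Theorem 3 gives the Shapley value. More generally, if $X_A$ and $X_{A^c}$ are independent, it gives $\phi_{A^c}(f)=0$ for all $f\in\mathcal H_A$.*

(iii) *For $X\sim\mathcal N(0,\Sigma)$ and $f=b^\top X$, Theorem 4 gives the latent DFI scores $(\Sigma^{1/2}b)_l^2$.*

When $\lambda_->0$, there is a simpler version: smooth $f$ along a Gibbs sampler and then compute LOCO. Write $L=\sum_lD_l$, and let $K=I-L/d$ be the random-scan Gibbs transition operator.

**Proposition 6 (Smoothed LOCO).** *Suppose that $P$ is equivalent to a product measure and $\lambda_->0$. Then*
$$
\phi_l(f)=\|D_lL^{-1/2}f\|^2,\qquad L^{-1/2}=d^{-1/2}\sum_{j\ge0}\binom{2j}{j}4^{-j}K^j,
$$
*is a variance decomposition with fidelity at least $s_{\lambda_+/\lambda_-}$. Keeping the first $n$ terms of the series changes the vector $(\sqrt{\phi_l})_l$ by at most $e^{-n\lambda_-/d}\|f\|$ in Euclidean norm.*

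## 4 Minimax optimality and comparison

### 4.1 Unavoidable distortion

The next lemma is the classical optimality argument for the square-root measurement (Belavkin, 1975), applied to (1).

**Lemma 7.** *Let $f_1,\dots,f_m\in\mathcal H$ be nonzero with Gram matrix $\Gamma$, and let $A_1,\dots,A_m$ be disjoint. For every variance decomposition, some $i$ satisfies $\phi_{A_i}(f_i)\le(\Gamma^{1/2})_{ii}^2$.*

Consider three classes, each containing laws of all dimensions:

- $\mathcal P_\kappa$, all laws with $\kappa(P)\le\kappa$;
- $\mathcal C_\kappa$, the laws of Theorem 4 with $\beta/\alpha\le\kappa$;
- $\mathcal G_\kappa\subseteq\mathcal C_\kappa$, centered Gaussian laws whose covariance has condition number at most $\kappa$.

**Theorem 8 (Exact minimax fidelity).** *For every $\kappa\ge1$ and each $\mathcal F\in\{\mathcal P_\kappa,\mathcal C_\kappa,\mathcal G_\kappa\}$,*
$$
\inf_{P\in\mathcal F}\ \sup_\phi\ \operatorname{fid}(\phi)=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},
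$$
*where the supremum is over variance decompositions under $P$. The value is approached using only Gaussian laws and linear signals.*

Thus nonlinearity and non-Gaussianity add nothing to the worst-case distortion.

There is also a statement for each fixed law. Let $\rho_*$ be the supremum of correlations between a function of $X_A$ and a function of $X_{A^c}$, over all $A$.

**Corollary 9 (Fixed laws).** *Every variance decomposition has distortion at least $\rho_*^2/4$. Zero distortion is possible if and only if the features are independent. For any nondegenerate Gaussian law with standardized features, Theorem 4 with the optimal $\alpha,\beta$ gives distortion at most $\rho_*^2$.*

**Remark (Without additivity).** By (1), every variance decomposition satisfies
$$
\|\sqrt{\phi(f)}-\sqrt{\phi(g)}\|_2\le\|f-g\|,
$$
so it does not amplify error in the regression function. Replacing additivity by this stability property can improve the minimax distortion by at most a factor of two.

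To see this, take two standardized Gaussians with correlation $r=(\kappa-1)/(\kappa+1)$. Their law lies in all three classes. The unit vectors $\sqrt{\phi(X_1)}$ and $\sqrt{\phi(X_2)}$ are within angle $\arccos r$ of each other. One of them is therefore at angle at least $\frac12\arcsin r$ from its own axis. The distortion is at least $(1-\sqrt{1-r^2})/2\ge q_\kappa^2/2$.

### 4.2 Existing methods

**Theorem 10 (A single linear feature).** *For $\kappa>1$, the infimum of $\phi_l(X_l)/\mathbb V(X_l)$ over $\mathcal G_\kappa$ and $l$ is as follows.*

(i) *It is $s_\kappa$ for latent DFI and $s_\kappa^2$ for attributed DFI. These are also their worst-case shares over all linear signals.*

(ii) *It is $4\kappa/(1+\kappa)^2$ for sequential sums of squares.*

(iii) *For the Shapley value it is*
$$
h_\kappa=\min_{0\le u\le\kappa-1}\frac1{1+u}\left(1+\int_0^1\frac{u\,dt}{1+t(\kappa-1-u)}\right), \tag{3}
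$$
*which satisfies*
$$
\frac{\log\kappa}{\kappa-1}\le h_\kappa\le\frac{(1+\sqrt{\log\kappa})^2}{\kappa-1}.
$$
*The value $h_\kappa$ is approached by laws that also lie in $\mathcal P_{2\kappa-1}$.*

Mapping latent scores back to the features therefore squares the optimal guarantee. The last assertion shows that the Shapley value is also polynomially suboptimal in terms of the scale-free quantity $\kappa(P)$.

**Theorem 11 (Zero fidelity).** *Fix any $\kappa>1$.*

(i) *Consider DFI with quadratic cost, standard Gaussian reference, and any entropic level $\varepsilon\ge0$. For each $d\ge2$, there is a standardized law in $\mathcal G_\kappa$ such that, for $f=\sin(\omega X_1)$, every feature's share tends to $1/d$ as $\omega\to\infty$. This holds for latent and attributed scores.*

(ii) *Sequential sums of squares have worst-case fidelity zero over $\mathcal G_\kappa$, even for linear signals.*

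For Gaussian linear models, the scores in (ii) are the latent DFI scores of the Knothe–Rosenblatt map.

## 5 Discussion

Du et al. (2025) sought a nonparametric $R^2$ decomposition that resists correlation distortion. Complete resistance is impossible for a variance decomposition under any dependent law, and their linear latent scores attain the best worst-case guarantee. Transporting the covariates and then computing total Sobol indices does not carry that guarantee over to nonlinear signals. Whitening in the space of signals does.

The results have three limitations. They concern population quantities, and we have not treated inference when the covariate law is unknown. Optimality is in the minimax sense, apart from the factor-four statement in Corollary 9. Finally, for the Shapley value over all signals we have only the upper bound $h_\kappa$.

# Appendix

**Outline.** Appendix A proves the results of Section 3. Appendix B proves those of Section 4.1, and Appendix C those of Section 4.2.

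## A Proofs for Section 3

### A.1 Proof of Lemma 1

The operators $B^{-1/2}B_lB^{-1/2}$ satisfy (1). Let $f\in\mathcal H_A$ and $c=1+q_\kappa$. For $l\notin A$ we have $B_l^{1/2}f=0$, so
$$
\phi_{A^c}(f)=\sum_{l\notin A}\|B_l^{1/2}(B^{-1/2}f-cf)\|^2\le\|(I-cB^{1/2})f\|^2 .
$$
The spectrum of $cB^{1/2}$ lies in $[1-q_\kappa,1+q_\kappa]$. The right side is therefore at most $q_\kappa^2\|f\|^2$. ∎

### A.2 Proof of Theorem 3

**Step 1: an identity valid for every law.** Define $D:\mathcal H\to\mathcal K$ by $Df=(D_lf)_l$. Then $D^*U=\sum_lU_l$ and $L=D^*D$. Each $N_l$ preserves $\mathcal K_l$, so $N=\operatorname{diag}(N_l)\succeq0$ acts on $\mathcal K$. Expanding the squares gives
$$
\langle U,(N+\Theta)U\rangle=\|D^*U\|^2+\sum_{k<l}\|D_{kl}(U_k-U_l)\|^2 . \tag{4}
$$
Since $D_{kl}D_k=D_{kl}D_l=D_{kl}$, the last sum vanishes when $U=Dg$. Polarizing (4) therefore also gives
$$
(N+\Theta)D=DL . \tag{5}
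$$
Identity (4) is of Bochner type. Related identities and angle criteria are used to bound spectral gaps by Boudou et al. (2006) and Kassabov (2011).

**Step 2: upper bound.** Put $Q=N+\lambda_+I$, so that $B=D^*Q^{-1}D$. By (4), $DD^*\preceq N+\Theta\preceq Q$. Hence
$$
\|B\|=\|Q^{-1/2}DD^*Q^{-1/2}\|\le1 .
$$

**Step 3: lower bound.** Given $f$, let $U=DL^{-1}f$. Then $D^*U=f$ and $\|U\|^2=\langle f,L^{-1}f\rangle\le\|f\|^2/\gamma$. By (4),
$$
\langle U,QU\rangle=\|f\|^2+\langle U,(\lambda_+I-\Theta)U\rangle\le\kappa(P)\|f\|^2 .
$$
Cauchy–Schwarz gives
$$
\|f\|^4=\langle Df,U\rangle^2\le\langle f,Bf\rangle\langle U,QU\rangle,
$$
so $B\succeq\kappa(P)^{-1}I$. Finally, $B_l$ vanishes on functions of $X_{-l}$, so Lemma 1 applies. ∎

### A.3 Proof of Proposition 2

For orthogonal projections $p,p'$, let $p\wedge p'$ project onto the intersection of their ranges. The cosine of their Friedrichs angle is $\|pp'-p\wedge p'\|$. It is unchanged when both projections are replaced by their complements (Deutsch, 1995). Since $E_k\wedge E_l\succeq E_{kl}$,
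$$
\|D_kD_l-D_{kl}\|=\|E_kE_l-E_k\wedge E_l\|\le\rho_{kl}.
$$
Thus
$$
|\langle U,(\Theta-I)U\rangle|\le\sum_{k\ne l}\rho_{kl}\|U_k\|\|U_l\|\le\rho\|U\|^2,
$$
and $\lambda_\pm\in[1-\rho,1+\rho]$. Also $\rho_{kl}\le1$, and $\rho_{kl}=0$ under conditional independence. This proves (i).

For (ii), (5) gives $L^2=D^*(N+\Theta)D\succeq\lambda_-L$. The spectrum of $L$ therefore lies in $\{0\}\cup[\lambda_-,d]$. If it contained zero, zero would be an eigenvalue, and an eigenfunction would satisfy $f=E_lf$ for every $l$. Equivalence to a product measure forces such a function to be constant, hence zero in $\mathcal H$. So $\gamma\ge\lambda_-$, and the stated bounds follow. ∎

### A.4 Proof of Theorem 4

For centered smooth $f$ with bounded gradient, the Helffer–Sjöstrand formula states that
$$
\|f\|^2=\langle\nabla f,(\mathcal L+\nabla^2V)^{-1}\nabla f\rangle,
$$
where $\mathcal L$ acts coordinatewise (Helffer and Sjöstrand, 1994; Helffer, 1998). Since $\mathcal L\succeq0$,
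$$
\frac\alpha\beta(\mathcal L+\beta I)\preceq\mathcal L+\nabla^2V\preceq\mathcal L+\beta I .
$$
Inversion reverses the order, so
$$
\frac\alpha\beta\|f\|^2\le\sum_l\langle f,B_lf\rangle\le\|f\|^2 .
$$
The forms extend to $\mathcal H$ by density. The form $B_l$ vanishes on smooth functions of $x_{-l}$ with bounded gradient, and hence on all of $\mathcal H_{[d]\setminus l}$. Apply Lemma 1. ∎

### A.5 Proof of Proposition 5

(i) The map $f\mapsto(M_l^{1/2}f)_l$ is an isometry. The image of $f$ makes angle $y=\arccos\sqrt{\phi_A(f)}$ with the subspace of tuples supported on $A$.

We may assume $v_f(A)>0$. Then $f$ makes angle $x=\arccos\sqrt{v_f(A)}$ with $\mathbb E[f\mid X_A]$, whose image is within angle $\arcsin q_\kappa$ of that subspace. Thus $y\le x+\arcsin q_\kappa$, and
$$
v_f(A)-\phi_A(f)=\sin(y+x)\sin(y-x)\le q_\kappa .
$$
Applying this to $A^c$ gives the other inequality.

(ii) Under independence, $D_{kl}=D_kD_l$ and $\Theta=I$. On the functional ANOVA component indexed by $S$, the operator $B_l$ multiplies by $\mathbf 1\{l\in S\}/|S|$. Hence $B=I$, and each component's variance is divided equally among its features. This is the Shapley value (Owen, 2014).

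If $X_A$ and $X_{A^c}$ are independent, every $D_l$ preserves $\mathcal H_A$. So does the strong limit $D_{kl}=\lim_n(D_kD_l)^n$, and hence so does $B^{-1/2}$. Therefore $B_l^{1/2}B^{-1/2}f=0$ for $l\notin A$.

(iii) Gaussian integration by parts gives $B_l(b^\top X)=\beta^{-1}b_l(\Sigma^{-1}X)_l$. Thus $B$ acts on coefficient vectors as $\beta^{-1}\Sigma^{-1}$, and $B^{-1/2}f$ has coefficients $\beta^{1/2}\Sigma^{1/2}b$. Its score under $B_l$ is $(\Sigma^{1/2}b)_l^2$. ∎

### A.6 Proof of Proposition 6

**Step 1: fidelity.** The map $f\mapsto U=DL^{-1/2}f$ is an isometry, so the scores $\|U_l\|^2$ form a variance decomposition. By (5) and polynomial approximation of the square root,
$$
(N+\Theta)^{1/2}U=Df .
$$
Put $T=(N+\lambda_-I)^{1/2}$ and $c=(\sqrt{\lambda_+}-\sqrt{\lambda_-})/2$. Operator monotonicity of the square root gives
$$
T\preceq(N+\Theta)^{1/2}\preceq(N+\lambda_+I)^{1/2}\preceq T+2cI .
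$$
Hence $(N+\Theta)^{1/2}=T+cI+R$ with $\|R\|\le c$.

If $f\in\mathcal H_A$, then $(Df)_{A^c}=0$. Since $T$ is block diagonal, $(T+cI)U_{A^c}=-(RU)_{A^c}$. Therefore
$$
\|U_{A^c}\|\le\frac{c}{\sqrt{\lambda_-}+c}\|U\|=q_{\lambda_+/\lambda_-}\|f\| .
$$

**Step 2: truncation.** The coefficients $c_j=\binom{2j}j4^{-j}$ of $(1-x)^{-1/2}$ decrease. Thus $(1-x)^{1/2}\sum_{j\ge n}c_jx^j\le x^n$ on $[0,1)$. Also $0\preceq K\preceq(1-\lambda_-/d)I$. The omitted part $g$ of $L^{-1/2}f$ consequently satisfies
$$
\|Dg\|=\|L^{1/2}g\|\le e^{-n\lambda_-/d}\|f\| .
$$
The triangle inequality in each coordinate completes the proof. ∎

## B Proofs for Section 4.1

### B.1 Proof of Lemma 7

Let $S=\Gamma^{1/2}$. Polar decomposition gives a partial isometry $W:\mathbb R^m\to\mathcal H$ with $WSe_i=f_i$. The matrices $H_i=\sum_{l\in A_i}W^*M_lW$ are positive semidefinite, and their sum is at most $I$. By Cauchy–Schwarz, $Se_ie_i^\top S\preceq S_{ii}S$. Thus
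$$
\sum_i\frac{\phi_{A_i}(f_i)}{S_{ii}}\le\sum_i\operatorname{tr}(H_iS)\le\sum_iS_{ii},
$$
which proves the claim. ∎

### B.2 Gaussian laws with small partial correlations

**Lemma 12.** *Let $P$ be a nondegenerate Gaussian law, and let $\Omega$ be its precision matrix rescaled to unit diagonal. Suppose that $|\Omega_{kl}|\le\delta\le1/2$ for $k\ne l$. For a universal constant $C$,*
$$
\lambda_-\ge\lambda_{\min}(\Omega)-Cd\delta^2,\qquad\lambda_+\le\lambda_{\max}(\Omega)+Cd\delta^2 .
$$

*Proof.* Let $\xi_k$ be the standardized residual of $X_k$ given $X_{-k}$. For $U\in\mathcal K$, put $G_k=E_k[\xi_kU_k]$, so that $\|G_k\|\le\|U_k\|$.

Fix $k\ne l$. Let $a,b$ be the standardized residuals of $X_k,X_l$ given $X_{-\{k,l\}}$. Their correlation is $r=-\Omega_{kl}$. Put $p=E_k-E_{kl}$ and $p'=E_l-E_{kl}$. With $H_j$ the orthonormal Hermite polynomials, Mehler's formula gives
$$
p'pF=\sum_{j\ge1}r^jH_j(a)E_{kl}[H_j(b)F]. \tag{6}
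$$
In particular, $\rho_{kl}=\|p'p\|=|r|$.

Because $|r|<1$, the sum of the ranges of $p$ and $p'$ is closed. Since $E_{kl}U_l=0$, we can write $(I-D_{kl})U_l=x+y$ with $x=px$ and $y=p'y$. Applying $p'$ gives $y=-p'x$. Applying $p$ then gives $x-pp'x=pU_l$, and so $\|x-pU_l\|\le2r^2\|U_l\|$.

Below, error terms are multiples of $\|U_k\|\|U_l\|$. Since $U_k\perp x$, (6) yields
$$
\langle U_k,(I-D_{kl})U_l\rangle=-\langle U_k,p'x\rangle=-r\langle E_{kl}[aU_k],E_{kl}[bU_l]\rangle+O(r^2).
$$
Now $a=\sqrt{1-r^2}\,\xi_k+rb$ and $E_k[bU_k]=0$. Hence $E_{kl}[aU_k]=\sqrt{1-r^2}\,E_{kl}G_k$, and similarly for $l$. Moreover,
$$
\langle G_k,G_l\rangle-\langle E_{kl}G_k,E_{kl}G_l\rangle=\langle pG_k,p'G_l\rangle=O(|r|).
$$
Summing over pairs shows that, up to an error of at most $Cd\delta^2\|U\|^2$,
$$
\langle U,\Theta U\rangle=\sum_k(\|U_k\|^2-\|G_k\|^2)+\sum_{k,l}\Omega_{kl}\langle G_k,G_l\rangle .
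$$
The claim follows because $\lambda_{\min}(\Omega)\le1\le\lambda_{\max}(\Omega)$. ∎

### B.3 Proof of Theorem 8

Theorems 3 and 4 show that each value is at least $s_\kappa$. The reverse inequality is trivial for $\kappa=1$, so let $\kappa>1$.

**Step 1: the classes $\mathcal G_\kappa$ and $\mathcal C_\kappa$.** Put $p=1/(1+\sqrt\kappa)$. There are $m\times m$ orthogonal projections $\Pi$ with
$$
\max_{i,j}|\Pi_{ij}-p\mathbf 1\{i=j\}|\to0\qquad(m\to\infty).
$$
Indeed, a uniformly random projection of rank $\lfloor pm\rfloor$ has this property. This follows from concentration of $v^\top\Pi v$ and a union bound over $v=e_i$ and $v=(e_i\pm e_j)/\sqrt2$.

Let $\Gamma=I+(\kappa-1)\Pi$, so that $\Gamma^{1/2}=I+(\sqrt\kappa-1)\Pi$. Uniformly in $i\ne j$,
$$
\Gamma_{ii}\to\sqrt\kappa,\qquad(\Gamma^{1/2})_{ii}\to\frac{2\sqrt\kappa}{1+\sqrt\kappa},\qquad(\Gamma^{1/2})_{ij}\to0 . \tag{7}
$$
Take $X\sim\mathcal N(0,\Gamma)$, $f_i=X_i$ and $A_i=\{i\}$. By Lemma 7 and (7), every decomposition has fidelity at most $s_\kappa+o(1)$.

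**Step 2: the class $\mathcal P_\kappa$.** Carry out Step 1 with some $\kappa'\in(1,\kappa)$, and fix $m$. Replace each feature by a group of $n$ features. Specifically, let $u=n^{-1/2}\mathbf 1\in\mathbb R^n$ and
$$
X\sim\mathcal N\bigl(0,\ I+(\kappa'-1)\Pi\otimes uu^\top\bigr).
$$
The precision matrix is $I-(1-1/\kappa')\Pi\otimes uu^\top$. After rescaling to unit diagonal, its spectrum lies in $[1/\kappa',n/(n-1)]$ and its off-diagonal entries have size at most $1/(n-1)$. Since $d=mn$, Lemma 12 and Proposition 2(ii) give $\kappa(P)\le\kappa$ for large $n$.

Let $A_i$ be the $i$th group and $f_i=u^\top X_{A_i}$. These functions have Gram matrix $\Gamma$. By Lemma 7, every decomposition has fidelity at most $\max_i(\Gamma^{1/2})_{ii}^2/\Gamma_{ii}$. Let $m\to\infty$ and then $\kappa'\uparrow\kappa$. ∎

### B.4 Proof of Corollary 9

Apply Lemma 7 to unit functions of $X_A$ and $X_{A^c}$ with correlation $r$. Here $(\Gamma^{1/2})_{ii}^2=(1+\sqrt{1-r^2})/2\le1-r^2/4$, which gives the first bound. We have $\rho_*=0$ exactly under mutual independence, and in that case Theorem 3 gives zero distortion.

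Now let $\Sigma$ be a Gaussian correlation matrix, and assume without loss of generality that $\rho_*<1$. For every $A$, the quantity $b^\top\Sigma b$ lies between $1-\rho_*$ and $1+\rho_*$ times
$$
\mathbb V(b_A^\top X_A)+\mathbb V(b_{A^c}^\top X_{A^c}).
$$
Over a uniformly random $A$, this sum has mean $(b^\top\Sigma b+\|b\|^2)/2$. Rearranging gives
$$
\frac{1-\rho_*}{1+\rho_*}I\preceq\Sigma\preceq\frac{1+\rho_*}{1-\rho_*}I .
$$
Hence $q_{\beta/\alpha}\le\rho_*$, and Theorem 4 applies. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 10

(i) Write $S=\Sigma^{1/2}$. By Theorem 4 and Proposition 5(iii), $\phi^Z_A(f)\ge s_\kappa\|f\|^2$ for linear $f\in\mathcal H_A$. Taking $f=X_j$ gives $S_{jj}^2/\Sigma_{jj}\ge s_\kappa$. Therefore
$$
\phi^X_A(f)\ge\sum_{j\in A}\frac{S_{jj}^2}{\Sigma_{jj}}\phi^Z_j(f)\ge s_\kappa^2\|f\|^2 .
$$
For sharpness, take $\Sigma=\Gamma$ from (7) and $f=X_1$. The latent share tends to $s_\kappa$. The attributed share is $\sum_jS_{j1}^4/(\Sigma_{jj}\Sigma_{11})$. Its first term tends to $s_\kappa^2$, and the others sum to at most $\max_{j\ne1}S_{j1}^2\to0$.

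(ii) The share is at least $1/(\Sigma_{ll}(\Sigma^{-1})_{ll})$, which is at least $4\kappa/(1+\kappa)^2$ by Kantorovich's inequality. Equality holds for the second of two standardized features with correlation $(\kappa-1)/(\kappa+1)$.

(iii) Take $l=1$, and scale so that $I\preceq\Sigma\preceq\kappa I$. Write $X_k=\xi_k+g_k^\top\zeta$, where $\xi$ and $\zeta$ are independent standard Gaussian vectors and $\sum_kg_kg_k^\top\preceq(\kappa-1)I$. Put $u=\|g_1\|^2$.

Let $S_t$ contain each other feature independently with probability $t$. Generating the random ordering by uniform arrival times gives
$$
\phi_1(X_1)=\int_0^1\mathbb E\,\mathbb V(X_1\mid X_{S_t})\,dt
=1+\int_0^1g_1^\top\mathbb E\Bigl[\Bigl(I+\sum_{k\in S_t}g_kg_k^\top\Bigr)^{-1}\Bigr]g_1\,dt .
$$
Matrix inversion is operator convex and order reversing. The last integrand is therefore at least
$$
g_1^\top\bigl(I+t\{(\kappa-1)I-g_1g_1^\top\}\bigr)^{-1}g_1=\frac{u}{1+t(\kappa-1-u)} .
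$$
Dividing by $\mathbb V(X_1)=1+u$ gives the lower bound $h_\kappa$.

Conversely, take scalar loadings $g_1=\sqrt u$ and $g_k=\sqrt{(\kappa-1-u)/(d-1)}$ for $k>1$. Equality holds in the limit $d\to\infty$, by the law of large numbers and bounded convergence.

For these laws, $\Sigma^{-1}=I-gg^\top/\kappa$ has diagonal entries at most one and nonpositive off-diagonal entries. Its rescaling to unit diagonal equals $I-(\rho_{kl})$ and is at least $\kappa^{-1}I$. By Perron–Frobenius, $\rho\le1-1/\kappa$. Proposition 2(ii) then gives $\kappa(P)\le2\kappa-1$.

Finally, the expression in (3) is a weighted average of $1$ and
$$
\int_0^1\frac{dt}{1+t(\kappa-1-u)}\ge\frac{\log\kappa}{\kappa-1},
$$
which gives the lower bound on $h_\kappa$. The same expression is at most $1/u+\log\kappa/(\kappa-1-u)$. Taking $u=(\kappa-1)/(1+\sqrt{\log\kappa})$ gives the upper bound. ∎

### C.2 Proof of Theorem 11

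(i) Take $\Sigma=(1-\delta)I+\delta\mathbf 1\mathbf 1^\top$, with $\delta>0$ small enough that its condition number is at most $\kappa$. For cost $\|x-z\|^2$ and penalty $\varepsilon\,\mathrm{KL}$, the optimal coupling is Gaussian with
$$
\mathbb E[X\mid Z]=CZ,\qquad C=\bigl(\Sigma+\tfrac{\varepsilon^2}{16}I\bigr)^{1/2}-\tfrac\varepsilon4I
$$
(Janati et al., 2020). The matrix $C$ is a positive, strictly increasing function of $\Sigma$. Hence $C=aI+b\mathbf 1\mathbf 1^\top$ with $a,b>0$.

It follows that $\eta(Z)=c_\omega\sin(\omega(CZ)_1)$ for a constant $c_\omega>0$. For every $j$,
$$
|\mathbb E[\eta\mid Z_{-j}]|\le c_\omega e^{-\omega^2C_{1j}^2/2}.
$$
Thus $\phi_j^Z/c_\omega^2\to1/2$ for all $j$. The attributed scores are $\sum_jC_{lj}^2\phi_j^Z$, and $\sum_jC_{lj}^2$ does not depend on $l$. All shares therefore tend to $1/d$.

(ii) We use the matrix behind the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970). Put $\delta=(\log\kappa)/(2\pi)$ and $\tau=\pi/(2\delta)$. Choose $r\in(0,1)$ with $-\log(1-r)=\tau$.

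Let $\Lambda$ be the $m\times m$ matrix with entries $r^{i-j}/(i-j)$ for $i>j$ and zero otherwise. It is Toeplitz with symbol $-\log(1-re^{\mathrm i\theta})$. This symbol has modulus at most $\tau$ and imaginary part in $[-\pi/2,\pi/2]$. Hence
$$
\|\Lambda\|\le\tau,\qquad\|(\Lambda-\Lambda^\top)/2\|\le\pi/2 .
$$

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $T=\exp(\delta\Lambda\otimes J)$. Then $T$ is lower triangular with unit diagonal. The symmetric part of $\delta\Lambda\otimes J$ has norm at most $\delta\pi/2$, so $\|T^{\pm1}\|\le e^{\delta\pi/2}$. Thus, for standard Gaussian $Z$, the vector $X=TZ$ has law in $\mathcal G_\kappa$. The sequential scores of $b^\top X$ are $(T^\top b)_l^2$.

Take $v=m^{-1/2}\mathbf 1$ and $b=v\otimes e_1$, so that only odd-numbered features are active. As $m\to\infty$, $\|\Lambda^\top v-\tau v\|\to0$. Since $\|\Lambda\|$ is bounded, the exponential series gives
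$$
T^\top b=v\otimes e^{-\pi J/2}e_1+o(1)=-v\otimes e_2+o(1)
$$
in Euclidean norm. Asymptotically, all credit goes to the even-numbered features. ∎
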